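# Submodularity of belief maximization from a single Bayes update

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhuang et al. (2012) proved that the quality function of their positive-oriented Belief-Maximization Selection is submodular. Their theorem concerns binary labels and rests on two premises: a new positive label rescales each belief by a factor that does not depend on the other selected labels, and it never lowers the odds of a positive label. We give a simpler proof under the same premises. The gain from one label is written as a single fraction, from which both monotonicity and submodularity can be read off. The proof needs no auxiliary lemma, logarithm, derivative or limit. We also show by an example that the first premise cannot be dropped.

**Keywords** Social ties · Active learning · Submodularity · Bayes' rule · Factor graph model

## 1 Introduction

Few relationships in an online social network come with a label such as "friend" or "advisor", and a user will answer only a few questions about them. An active learner must therefore decide which relationships to ask about. Zhuang et al. (2012) studied this problem in the Partially-Labeled Pairwise Factor Graph Model (PLP-FGM) and proposed Belief-Maximization Selection (BMS). Its positive-oriented form scores a set of queries by how confident positive answers would make the model about the relationships that already lean positive. Their main theorem (their Theorem 2) says that this score is submodular, which justifies greedy selection.

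The original proof begins with a monotonicity lemma and then compares two rational expressions built from four odds ratios. A shorter proof can be assembled from standard facts: pass to log-odds, check that the logistic function is concave on $[0,\infty)$, and use the submodularity of a concave function of a nonnegative sum (Stobbe and Krause 2010; Bilmes and Bai 2017). We show that these steps are also unnecessary.

**Motivating example** Suppose that every new label doubles the odds that a given relationship is positive. Starting from $1/2$, its probability moves to $2/3$, $4/5$ and $8/9$, with shrinking gains $1/6$, $2/15$ and $4/45$. Starting from $1/5$, it moves to $1/3$ and $1/2$, with growing gains $2/15$ and $1/6$. A proof must therefore use the fact that the scored relationships already lean positive.

**Results** We work with binary labels and the two premises of the original proof, stated below as (A1) locality and (A2) monotone belief.

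- *One formula proves the theorem.* A label raises a probability $p=1-q$ by $tpq/(1-tq)$, where $t\in[0,1]$ does not depend on the earlier selections. As $p$ rises beyond $1/2$, the numerator can only fall and the denominator can only rise.
- *Locality cannot be dropped.* If beliefs are instead recomputed by full propagation after each label, submodularity can fail, even on a tree whose pairwise factors all favor agreement.

**Organization** Section 2 sets up the problem. Section 3 contains the proof and the example on locality. Section 4 compares the proof with earlier arguments, and Section 5 concludes.

## 2 Overview

### 2.1 Problem formulation

In PLP-FGM each relationship is a node, and correlated relationships share a pairwise factor. Labels are $0$ or $1$. The model parameters and the initially labeled nodes are fixed, and $Y^U$ is the finite set of unlabeled nodes.

Suppose that the nodes of $S\subseteq Y^U$ receive label $1$. Each remaining node $i$ then has two positive *beliefs*, $\mathcal B_i(0\mid S)$ and $\mathcal B_i(1\mid S)$. They are products of contributions from its pairwise factors, with its own attribute factor left out.

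**Definition 1 (Quality function)** The *belief marginal probability* of node $i$ is

$$
p_i(S)=\frac{\mathcal B_i(1\mid S)}{\mathcal B_i(1\mid S)+\mathcal B_i(0\mid S)}\quad(i\notin S),\qquad p_i(S)=1\quad(i\in S).
$$

The positive-oriented quality function is

$$
Q_{BMS^+}(S)=\sum_{i\in Y^U_{(1)}}p_i(S),\qquad\text{where } Y^U_{(1)}=\{i\in Y^U: p_i(\emptyset)\ge 1/2\}.
$$

This is Eq. 11 of Zhuang et al. (2012). The value $1$ for a selected node is the one used in the last display of their proof.

Let $X\subseteq Y^U$ be the set of nodes that may be queried. The original theorem takes $X=Y^U_{(1)}$. Its premises are the following, for $S\subseteq X$ and distinct nodes $i\in Y^U_{(1)}$ and $x\in X$ outside $S$.

- **(A1) Locality.** For $y=0,1$ we have $\mathcal B_i(y\mid S\cup\{x\})=\rho_{ix}(y)\,\mathcal B_i(y\mid S)$, where $\rho_{ix}(y)>0$ does not depend on $S$.
- **(A2) Monotone belief.** We have $\rho_{ix}(0)\le\rho_{ix}(1)$.

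Neither premise is an added restriction. (A1) is the property of beliefs stated in footnote 3 of that paper. (A2) is the assumption of its Section 4.2, in the form $k_1\le k_2$ in which its proof uses it.

For instance, let $i$ and $x$ share a factor $\psi$. Suppose that $x$ contributes a fixed weighted average of $\psi(y,0)$ and $\psi(y,1)$ to the belief in $y$ while it is unlabeled, and contributes $\psi(y,1)$ afterwards. Then (A1) holds. If also $\psi(y,y)\ge\psi(y,y')$, which is the condition of their footnote 2, then $\rho_{ix}(0)\le 1\le\rho_{ix}(1)$ and (A2) holds.

### 2.2 Our approach

The earlier arguments work with odds or log-odds, because the combined effect of many labels is simple in those coordinates. Submodularity, however, only asks about the effect of one more label. We therefore keep the probability itself as the variable and apply Bayes' rule once.

## 3 Theoretical analysis

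### 3.1 Submodularity

**Definition 2 (Monotone, submodular)** For a function $F$ on the subsets of $X$, the *gain* of $x\notin S$ at $S$ is $F(S\cup\{x\})-F(S)$. We call $F$ *monotone* if all gains are nonnegative. We call it *submodular* if, whenever $A\subseteq B\subseteq X\setminus\{x\}$, the gain of $x$ at $A$ is at least its gain at $B$.

The following classical result explains the interest of these properties. It is not used in the proof of Theorem 2.

**Theorem 1** (Nemhauser et al. 1978) *Let $F$ be nonnegative, monotone and submodular on the subsets of a finite set $X$, and let $1\le b\le|X|$. Start from $\emptyset$ and add an element of largest gain $b$ times. The resulting set has value at least $(1-1/e)\max_{|S|=b}F(S)$.*

We now prove the main theorem.

**Theorem 2** *Under (A1) and (A2), $Q_{BMS^+}$ is monotone and submodular on the subsets of $X$.*

*Proof* Both properties are preserved by sums, so it suffices to treat $p_i$ for one $i\in Y^U_{(1)}$. For $x\in X\setminus S$, write $p=p_i(S)>0$ and $q=1-p$.

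Labeling $x$ replaces $(p,q)$ by the normalization of $(p,(1-t)q)$, where $t=1-\rho_{ix}(0)/\rho_{ix}(1)$ for $x\ne i$ and $t=1$ for $x=i$. This is also true when $i\in S$, since then $q=0$. By (A1) and (A2), $t$ is independent of $S$ and lies in $[0,1]$. The two weights sum to $1-tq>0$, so

$$
p_i(S\cup\{x\})-p_i(S)=\frac{p}{1-tq}-p=\frac{t\,pq}{1-tq}. \tag{1}
$$

All gains are thus nonnegative. Hence, as $S$ grows, $p$ can only rise from its initial value $p_i(\emptyset)\ge\frac12$. Then $pq=\frac14-(p-\frac12)^2$ can only fall and $1-tq$ can only rise, so the gain (1) can only fall. □

With $X=Y^U_{(1)}$ this is the theorem of Zhuang et al. (2012), and the monotonicity that they prove separately comes with it. The choice $X=Y^U$ is equally allowed whenever the premises hold for those candidates. Exchanging the labels $0$ and $1$, in the premises as well, gives the same result for $Q_{BMS^-}$.

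By Theorem 1, greedy maximization of either function achieves the ratio $1-1/e$. As in the original paper, no guarantee is claimed for the heuristic that alternates between the two functions.

### 3.2 The role of locality

One might hope to remove (A1) by running belief propagation to convergence after every label. The belief of a node would then be the product of the incoming sum-product messages from its pairwise factors. The theorem is false for such beliefs.

**Proposition 1** *There is a tree, with every pairwise factor equal to $2$ on equal labels and $1$ on unequal labels, for which the quality function formed from fully recomputed beliefs is not submodular on the subsets of $Y^U_{(1)}$.*

*Proof* All odds below are for label $1$ against label $0$. Join an unlabeled node $z$ to unlabeled nodes $u_1,\dots,u_{15}$. Give $z$ two further neighbors labeled $0$ and an attribute factor with odds $1$. Give each $u_j$ its own further neighbor labeled $1$ and an attribute factor with odds $1/2$.

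A node labeled $1$ sends a message with odds $2$, and a node labeled $0$ sends odds $1/2$. An unlabeled node sends odds $(2w+1)/(w+2)$, where $w$ is the product of its attribute odds and the odds it receives from its other neighbors. In particular, an unselected $u_j$ has $w=1$ and sends odds $1$ to $z$.

If $s$ of the $u_j$ are selected, then $z$ has odds $2^s/4$. The belief odds of an unselected $u_j$ are twice the odds sent by $z$. For $s=0$ they are $4/3$, while those of $z$ are $1/4$, so $Y^U_{(1)}=\{u_1,\dots,u_{15}\}$. We obtain the following values.

| $s$ | Odds sent by $z$ | Probability $p$ of an unselected $u_j$ | Quality $s+(15-s)p$ |
|---|---|---|---|
| 0 | $2/3$ | $4/7$ | $60/7$ |
| 1 | $4/5$ | $8/13$ | $125/13$ |
| 2 | $1$ | $2/3$ | $32/3$ |

The gain of $u_2$ is $285/273$ at $\emptyset$ and $287/273$ at $\{u_1\}$, which violates submodularity. □

## 4 Related work

**The original proof** Zhuang et al. (2012) also argue node by node. They write the gain as $(1-\alpha)k/((1+\alpha k)(1+k))$, which equals (1) with $k=q/p$ and $\alpha=1-t$. In that form the numerator and the denominator move in the same direction as $S$ grows. They therefore relate four odds ratios through two further ratios and bound the quotient of two gains. Monotonicity takes a separate lemma, and the selected nodes are split off from the final sum. In (1) the numerator and the denominator move in opposite directions, and the same formula covers monotonicity and the selected nodes.

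**Concave functions of modular functions** The simplest earlier argument we know uses the standard fact that a concave function of a sum of nonnegative weights is submodular. Stobbe and Krause (2010, Appendix A) give a proof, and Bilmes and Bai (2017, Section 3.1) list the logistic function among the admissible concave functions. We have not seen this argument written out for BMS, but we regard it as known. In full it has four steps:

1. Express the log-odds as a sum of nonnegative weights.
2. Verify that the logistic function is increasing and concave on $[0,\infty)$.
3. Prove that a concave function has nonincreasing increments.
4. Treat a node's own label, whose weight is infinite, by a limit or a separate argument.

Our proof replaces these steps by one normalization and the identity $pq=\frac14-(p-\frac12)^2$. A node's own label is just the value $t=1$. The concavity argument applies to many other functions, whereas ours is specific to normalized beliefs.

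**Influence in Ising models** Bresler et al. (2019, Theorem 3.6 of the arXiv version) and Lynn and Lee (2018) prove submodularity for exact conditional expectations in ferromagnetic Ising models with nonnegative external fields. Their results allow influence to travel through unlabeled nodes, and they rely on the Griffiths–Hurst–Sherman inequality. Proposition 1 does not conflict with them, because its model has a negative effective field at $z$.

**Bayesian updating and selection** The identity (1) is not new. It is Bayes' rule for two hypotheses. It is also the textbook formula for the change of an allele frequency under haploid selection with coefficient $t$ (see Crow and Kimura 1970). Harper (2009) discusses the correspondence between the two. Our contribution is the observation that this form of the update yields the whole theorem directly.

## 5 Conclusion

Under the locality and monotone-belief premises of Zhuang et al. (2012), submodularity of the BMS quality function follows from one Bayes update. The formula also explains why the score is restricted to $Y^U_{(1)}$: the threshold $1/2$ is where the variance $p(1-p)$ begins to fall. For fully propagated beliefs, Proposition 1 shows that factors favoring agreement are not enough. It would be interesting to know which further conditions, weaker than nonnegative fields, restore submodularity there.
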